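# Learning $AC^0$ under an unknown noise factor: a short proof by a norm test

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning from uniformly random examples in which every attribute and the label are flipped independently with an unknown probability $\eta<1/2$. Miyata, Tarui and Tomita proved that, for a target in $AC^0$, an upper bound on $\eta$ below $1/2$ can be found within $2+\lceil\log_2(1-2\eta)^{-1}\rceil$ rounds of sampling. Using an algorithm of Ohtsuki and Tomita, they deduced that $AC^0$ is learnable in quasi-polynomial time with no prior information about the noise. We give a short proof of both results. We amplify the empirical Fourier coefficients until their Euclidean norm passes a threshold slightly above 1. Parseval's identity then gives the upper bound, and one inner product gives the accuracy of the hypothesis. We also give a short proof for the original procedure, with its halt condition and constants unchanged.

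*Keywords:* PAC learning; $AC^0$; Attribute noise; Classification noise; Parseval's identity

## 1. Introduction

Linial et al. [6] proved that a function in $AC^0$ has almost all of its Fourier weight at low frequencies, and can therefore be learned under the uniform distribution. Bshouty et al. [2] extended their algorithm to known attribute and classification noise. Ohtsuki and Tomita [9] showed that it suffices to know an upper bound on the noise factor $\eta$.

In some settings even this bound can be dispensed with. For classification noise alone, Angluin and Laird [1] and Laird [5] obtained it from the examples, by testing successive guesses on growing samples. Goldman and Sloan [3] learned monomials under attribute noise of unknown rate.

Miyata et al. [7,8] treated $AC^0$ with both kinds of noise. Their main theorem [8, Theorem 2] says that, with probability at least $1-\delta$, an upper bound on $\eta$ is found within $2+\lceil\log_2(1-2\eta)^{-1}\rceil$ rounds. Their proof bounds the errors of the squared coefficients, tests each frequency separately, compares two consecutive rounds, and averages over the frequencies to find one that passes the test. To learn the target they then run the algorithm of [9], whose analysis requires a close approximation of $1/(1-2\eta)$. We know of no later simplification.

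This paper replaces these steps with a single test. A Boolean function has norm 1. Hence, if compensating for a guessed amount of noise raises the norm above 1, the guess is at least the true amount. A guess that is well above the true amount does raise the norm above 1. This gives Theorem 1, which has the guarantee of [8] under the same hypothesis, with smaller samples. The same test yields a good hypothesis, without any bound on the error in an estimate of $\eta$ (Theorem 3). Since the theorem of [8] is stated for a particular procedure, we also prove it for that procedure (Theorem 2).

Several ingredients are borrowed. The scheme of successive guesses comes from [1,5], and the idea of certifying a guess by the decay of the spectrum comes from [8]. Amplifying the coefficients until their total weight is near 1, and then taking a sign, is the idea of [9], which we know through its presentation in [8]. There the threshold is below 1 and an upper bound on $\eta$ must be supplied. Our observation is that a threshold *above* 1 supplies that bound itself and makes the error analysis immediate. The only theorems we quote are Hoeffding's inequality and the tail bound of [6], both of which are also used in [8].

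## 2. Definitions

The target is a function $f:\{0,1\}^n\to\{-1,1\}$. The error of a hypothesis $h$ is $\Pr[h(x)\ne f(x)]$ for uniform $x$. For real functions on $\{0,1\}^n$, put $\langle F,G\rangle=E[F(x)G(x)]$ and $\|F\|=\langle F,F\rangle^{1/2}$.

The *frequency* $|\alpha|$ of $\alpha\in\{0,1\}^n$ is its Hamming weight. We fix a cutoff $k$ with $2\le k\le n$, and let $N$ be the number of $\alpha$ with $|\alpha|\le k$. We use the standard estimates $N\le n^k$ and $N\le(en/k)^k$. Time is counted in arithmetic operations.

## 3. Fourier spectra of constant-depth circuits

The functions $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$ form an orthonormal basis. Writing $\hat f(\alpha)=\langle f,\chi_\alpha\rangle$, we have Parseval's identity $\sum_\alpha\hat f(\alpha)^2=\|f\|^2=1$. We call $f$ *$(k,\gamma)$-concentrated* if

$$\sum_{|\alpha|\le k}\hat f(\alpha)^2\ge1-\gamma .$$

Linial et al. [6] proved that if $f$ is computed by an unbounded fan-in AND/OR circuit over literals, of size $S$ and depth $d$, then $\sum_{|\alpha|>k}\hat f(\alpha)^2\le2S\,2^{-k^{1/d}/20}$. Such an $f$ is therefore $(k,\gamma)$-concentrated for

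$$k=\min\left\{n,\ \left\lceil\bigl(20\log_2(2S/\gamma)\bigr)^d\right\rceil\right\}.\tag{1}$$

For $AC^0$, where $d$ is constant and $S$ is polynomial in $n$, this is $O(\log^d(n/\gamma))$. We use nothing else about circuits. The property of $f$ used in [8, Theorem 2] is $(k,1/4)$-concentration, with $k=O(\log^d n)$.

## 4. Fourier coefficients from noisy examples

### 4.1. The noise process

A noisy example is a pair $(z,y)=(x\oplus u,\ f(x)v)$. Here $x$ is uniform, each bit of $u\in\{0,1\}^n$ equals 1 with probability $\eta$, and $v\in\{-1,1\}$ equals $-1$ with probability $\eta$. All these choices are independent. The noise factor $\eta\in[0,1/2)$ is unknown, and we write

$$\rho=1-2\eta .$$

### 4.2. Empirical coefficients

Given $m$ independent noisy examples, let $c_\alpha$ be the average of $y\chi_\alpha(z)$ over them. The mean of $c_\alpha$ was computed in [2,9], and we repeat the computation.

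**Lemma 1.** *Let $\theta>0$ and $0<\beta<1$. If $m\ge2\theta^{-2}\ln(2N/\beta)$, then with probability at least $1-\beta$,*

$$|c_\alpha-\rho^{|\alpha|+1}\hat f(\alpha)|\le\theta\qquad\text{for all }|\alpha|\le k .$$

**Proof.** By independence,

$$E[y\chi_\alpha(z)]=E[v]\,E[\chi_\alpha(u)]\,E[f(x)\chi_\alpha(x)]=\rho^{|\alpha|+1}\hat f(\alpha).$$

Hoeffding's inequality [4] states that an average of $m$ independent variables in $[-1,1]$ differs from its mean by more than $\theta$ with probability at most $2e^{-m\theta^2/2}$. This is at most $\beta/N$, and there are $N$ coefficients. □

The procedures below use a fresh sample in each round $r=1,2,\dots$. For the analysis we regard all these samples as drawn in advance, and apply Lemma 1 to the $r$th with $\beta=\delta/2^r$. With probability at least $1-\delta$, its conclusion then holds in all rounds at once.

## 5. Method for bounding the noise factor

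### 5.1. Idea of the test

Noise multiplies $\hat f(\alpha)$ by $\rho^{|\alpha|+1}$. We try to undo this with an amplification factor $t\ge0$, and set

$$H_t=\sum_{|\alpha|\le k}t^{|\alpha|+1}c_\alpha\chi_\alpha,\qquad F_t=\sum_{|\alpha|\le k}(\rho t)^{|\alpha|+1}\hat f(\alpha)\chi_\alpha .$$

The learner can compute $H_t$, whose expectation is $F_t$.

Suppose that $f$ is $(k,\gamma)$-concentrated with $\gamma\le1/4$. The multipliers $(\rho t)^{|\alpha|+1}$ are all below 1 when $\rho t<1$, and all at least 2 when $\rho t\ge2$. So Parseval's identity gives

$$\rho t<1\ \Longrightarrow\ \|F_t\|<1,\qquad\qquad\rho t\ge2\ \Longrightarrow\ \|F_t\|\ge\sqrt3>1+2\gamma .\tag{2}$$

Knowing $\|F_t\|$ to within $\gamma$ is enough to tell these two cases apart.

### 5.2. Procedure based on the norm

**Procedure A** $(k,\gamma,\delta)$. In round $r=1,2,\dots$:

1. Draw $m_r=\left\lceil2\gamma^{-2}N\,2^{r(2k+2)}\ln(2^{r+1}N/\delta)\right\rceil$ examples and compute $c_\alpha$ for $|\alpha|\le k$.
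2. If $\|H_{2^r}\|\ge1+\gamma$, halt and output $\eta'=\frac12-\frac1{2^{r+1}}$.

**Theorem 1.** *Let $0<\gamma\le1/4$ and $0<\delta<1$, and let $f$ be $(k,\gamma)$-concentrated. With probability at least $1-\delta$, Procedure A halts by round $1+\lceil\log_2(1-2\eta)^{-1}\rceil$ and its output satisfies $\eta\le\eta'<1/2$.*

**Proof.** Apply Lemma 1 with $\theta=\gamma\,2^{-r(k+1)}/\sqrt N$. With probability at least $1-\delta$, in every round $r$,

$$\|H_t-F_t\|\le\gamma\qquad\text{for }0\le t\le2^r,\tag{3}$$

because each of the $N$ coefficients of $H_t-F_t$ has absolute value at most $\gamma/\sqrt N$.

By (2) and (3), the test fails whenever $2^r<1/\rho$, so any output has $1-2\eta'=2^{-r}\le\rho$. Again by (2) and (3), the test succeeds whenever $2^r\ge2/\rho$, which gives the bound on the rounds. □

For estimation alone, take $\gamma=1/4$. The hypothesis on $f$ is then that of [8], and the guess $\eta'$ is tested on

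$$\left\lceil 32N(1-2\eta')^{-(2k+2)}\ln(2^{r+1}N/\delta)\right\rceil$$

examples. In [8] the same guess requires $32n^{2k+2}(1-2\eta')^{-(4k+4)}\ln(2^{r+1}n^k/\delta)$ examples.

### 5.3. The original procedure

This subsection is needed only to recover the theorem of [8] for the procedure given there. We keep the error estimate and the geometric series of that paper, but argue by contradiction within a single round. Write

$$C_i=\sum_{|\alpha|=i}c_\alpha^2,\qquad W_i=\sum_{|\alpha|=i}\hat f(\alpha)^2 .$$

**Procedure B** $(k,\delta)$ [8]. In round $r=1,2,\dots$:

1. Set $p=1$ if $r=1$, and $p=2^{-r}$ otherwise. Set $s=p^{2k+2}/(2n)$.
2. Draw $\left\lceil32n^{2k+2}p^{-(4k+4)}\ln(2^{r+1}n^k/\delta)\right\rceil$ examples and compute $c_\alpha$ for $|\alpha|\le k$.
3. If $p^{2i+2}\le C_i-s$ for some $0\le i\le k$, halt and output $\eta'=(1-p)/2$.

**Theorem 2** (Miyata et al. [8, Theorem 2])**.** *Let $0<\delta<1$, and let $f$ be $(k,1/4)$-concentrated. With probability at least $1-\delta$, Procedure B halts by round $r_0=2+\lceil\log_2(1-2\eta)^{-1}\rceil$ and its output satisfies $\eta\le\eta'<1/2$.*

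**Proof.** Apply Lemma 1 with $\theta=s/(2n^k)$. Since $|a^2-b^2|\le2|a-b|$ on $[-1,1]$, with probability at least $1-\delta$ we have $|C_i-\rho^{2i+2}W_i|\le2N\theta\le s$ in every round and for every $i\le k$.

If the procedure halts, then for some $i$ we have $p^{2i+2}\le\rho^{2i+2}W_i\le\rho^{2i+2}$, so $\eta'\ge\eta$. If it passes round $r_0$ without halting, then in that round

$$\rho^{2i+2}W_i<p^{2i+2}+2s\le2p^{2i+2}\qquad\text{for all }i\le k .$$

But there $p\le\rho/2$, so $\sum_{i\le k}W_i<2\sum_{i\ge0}4^{-i-1}=2/3$. This contradicts $\sum_{i\le k}W_i\ge3/4$. □

### 5.4. From the upper bound to a hypothesis

In [8], the bound $\eta'$ is passed to the algorithm of [9]. Procedure A needs no second algorithm, since its last sample already yields a good hypothesis.

**Learning algorithm** $(k,\epsilon,\delta)$.

1. Run Procedure A with $\gamma=\epsilon/9$, and keep the coefficients of the round $r$ in which it halts.
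2. Find by bisection a $t\in[0,2^r]$ with $1+\gamma\le\|H_t\|\le1+2\gamma$.
3. Output $h=\operatorname{sign}(H_t)$, where $\operatorname{sign}(0)=1$.

Such a $t$ exists because $\|H_t\|$ increases continuously from $\|H_0\|=0$ to $\|H_{2^r}\|\ge1+\gamma$.

**Theorem 3.** *Let $0<\epsilon,\delta<1$, and let $f$ be $(k,\epsilon/9)$-concentrated. With probability at least $1-\delta$, the algorithm outputs a hypothesis of error at most $\epsilon$, using $O(M)$ examples and time $O(NM)$, where*

$$M=\frac{N}{\epsilon^2}\left(\frac4\rho\right)^{2k+2}\ln\frac{2N}{\rho\delta}.$$

**Proof.** Assume (3), which holds in all rounds with probability at least $1-\delta$. The chosen $t$ has $\|F_t\|\ge1$, so $\rho t\ge1$ by (2). By (3) and the Cauchy–Schwarz inequality,

$$\langle H_t,f\rangle\ge\langle F_t,f\rangle-\gamma=\sum_{|\alpha|\le k}(\rho t)^{|\alpha|+1}\hat f(\alpha)^2-\gamma\ge1-2\gamma .$$

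As in [6], we use the fact that $|H_t(x)-f(x)|\ge1$ wherever $h(x)\ne f(x)$. It gives

$$\Pr[h\ne f]\le\|H_t-f\|^2\le(1+2\gamma)^2-2(1-2\gamma)+1=8\gamma+4\gamma^2\le\epsilon .$$

It remains to count the cost. The sizes $m_r$ grow geometrically and the last round has $2^r<4/\rho$, so $O(M)$ examples are drawn. Each takes time $O(N)$, since every nonconstant $\chi_\alpha(z)$ is obtained from one of lower frequency by one multiplication. On $[0,2^r]$, the polynomial $\|H_t\|^2=\sum_{|\alpha|\le k}c_\alpha^2t^{2|\alpha|+2}$ has derivative at most $(2k+2)N2^{r(2k+1)}$. So either $t=2^r$ is admissible in Step 2, or bisection succeeds in $O(rk+\log(N/\gamma))=O(M)$ steps, each taking time $O(N)$. □

For $AC^0$, take $k=O(\log^d(n/\epsilon))$ from (1), a choice that does not depend on $\eta$. We may assume $\epsilon\ge2^{-n-1}$, because an error below $2^{-n}$ is zero. Then (1) gives $1/\epsilon\le2^{k+1}$, and so

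$$N\,16^k\epsilon^{-2}\le4(64e/k)^kn^k=O(n^k).$$

The running time is therefore

$$O\!\left(n^{2k}\left(\frac1{1-2\eta}\right)^{2k+2}\ln\frac{2n^k}{\delta(1-2\eta)}\right).$$

This is within the quasi-polynomial bound stated in [8, Section 5.3], which has $n^{2k+2}$ in place of $n^{2k}$, the exponent $4k+4$ in place of $2k+2$, and a further factor $1/\epsilon$.

## 6. Conclusion

The estimation theorem of Miyata et al. reduces to the two implications in (2) and one application of Hoeffding's inequality. Their learning result follows from the same test by expanding $\|H_t-f\|^2$. Like the original results, both apply to every Boolean function whose spectrum is concentrated at low frequencies, and to every noise factor below $1/2$.
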